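# The Extended Littlestone's Dimension of Products and Majorities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learners that may abstain but must make at most $k$ mistakes, when the target combines hypotheses from $r$ simpler classes. Zhang and Chaudhuri bound the number of abstentions by counting paths in a tree, and they handle a product of classes by multiplying the counts. For classes of fixed Littlestone's dimension $d$ and $k=\lfloor\kappa r\rfloor$, their argument gives $O(r^{\kappa/(\kappa-d)})$ abstentions if $\kappa>d$, and $r^{O(r)}$ if $\kappa=d$.

We determine how far these bounds can be improved. For majority votes, we show that both are essentially attained. For products, the true worst case is $r^{j/(j-d)}$ up to polylogarithmic factors, where $j=\lfloor\kappa\rfloor+1$. It is thus polynomial even at $\kappa=d$, and its exponent changes only when $\kappa$ reaches an integer. Similarly, for fixed $r$ and $k$ and factors of size $N$, the optimal bound is $\Theta(N^{1/\lceil (k+1)/r\rceil})$ rather than $N^{r/(k+1)}$.

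## 1 Introduction

Classifiers are often assembled from parts, for instance by taking a vote. When errors are expensive and uncertain cases must be referred to a person, one would like to know how the number of referrals grows with the number of parts.

We consider this question in the model of Sayedi, Zadimoghaddam and Blum [SZB10], where a learner may abstain but has a hard budget of $k$ mistakes. Zhang and Chaudhuri [ZC16] showed that the optimal number of mistakes plus abstentions is a combinatorial parameter, the extended Littlestone's dimension $\mathrm{ELdim}(\mathcal H,k)$. They bound it using the tree shattering coefficient, which they prove to be submultiplicative under products of classes. We call the combination of these two results the *counting bound*. It underlies all of their non-realizable upper bounds, and it extends readily to any rule for combining classes.

Two questions arise. Is the counting bound optimal for some combining rule? And is it optimal for products, the operation for which it was developed?

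We answer both. The table gives the worst case over $r$ classes of Littlestone's dimension at most $d$, with $k=\lfloor\kappa r\rfloor$. Here $d$ and $\kappa$ are fixed and $j=\lfloor\kappa\rfloor+1$.

| | counting bound | majority | product |
|---|---|---|---|
| $\kappa=d$ | $r^{O(r)}$ | $r^{\Theta(r)}$ | $\tilde\Theta(r^{d+1})$ |
| $\kappa>d$ | $O(r^{\kappa/(\kappa-d)})$ | $r^{\kappa/(\kappa-d)-o(1)}$ | $\tilde\Theta(r^{j/(j-d)})$ |

For example, take $d=1$ and allow $r$ mistakes. A majority can force $((r+1)/2)!$ rounds of mistakes or abstentions, while every product can be learned with $O(r^2\log^2r)$. Some products still force $\Omega(r^2/\log^2 r)$ abstentions when $1.99r$ mistakes are allowed. With $2r$ mistakes, $\tilde O(r^{3/2})$ always suffice.

The same staircase appears for finite classes, with or without corrupted labels. In particular, for fixed $r$, the optimal number of abstentions for $r$-sparse parities on $n$ variables is $\Theta(n)$ if $k<r$, then $\Theta(n^{1/2})$ if $r\le k<2r$, then $\Theta(n^{1/3})$, and so on. Our lower bounds for products are matched by a new learner, which we analyze using the Kahn–Kalai theorem of Park and Pham [PP24].

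## 2 The Setting

In each round a deterministic learner sees an instance $x\in\mathcal X$, outputs $-1$, $+1$ or $\bot$, and then sees the label. A round is *nontrivial* if the learner errs or abstains. A sequence is *$\mathcal H$-realizable* if some $h\in\mathcal H$ agrees with all its labels. A *$k$-mistake learner* for $\mathcal H$ errs at most $k$ times on every such sequence.

**Basic Notation.** Logarithms are to base 2. We write $\mathcal H[(x,y)]=\{h\in\mathcal H:h(x)=y\}$. The function $\chi_B$ equals $-1$ on $B$ and $+1$ elsewhere, and $\mathcal C^l=\{\chi_B:|B|\le l\}$. Littlestone's dimension $\mathrm{Ldim}$ is the optimal mistake bound without abstentions [L88].

**Aggregation.** For nonempty classes $\mathcal H_i$ and $\Gamma:\{\pm1\}^r\to\{\pm1\}$, the class $\Gamma(\mathcal H_1,\dots,\mathcal H_r)$ consists of all functions $x\mapsto\Gamma(h_1(x),\dots,h_r(x))$ with $h_i\in\mathcal H_i$. Multiplication gives the *product* $\mathcal H_1\cdots\mathcal H_r$.

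**Extended Littlestone's Dimension.** This parameter is nonincreasing in $k$. We use it only through the following characterization.

**Fact 1** ([ZC16], Lemmas 1 and 2 and their proofs). *$\mathrm{ELdim}(\mathcal H,k)\ge t$ if and only if, for every $k$-mistake learner, there is an $\mathcal H$-realizable sequence of $t$ rounds that are all nontrivial.*

Our adversaries use *contrary labels*: the label is $-1$ if the learner outputs $+1$, and $+1$ otherwise. Every round is then nontrivial, and every label $-1$ is a mistake.

**Tree Shattering Coefficient.** Consider a complete binary tree of depth $t$ with an instance at each internal node and labels $\pm1$ on the two edges below it. The coefficient $\mathcal S(\mathcal H,t)$ is the maximum, over such trees, of the number of $\mathcal H$-realizable root-to-leaf paths.

**Fact 2** ([ZC16], Section 4 and its proofs).

- (a) $\mathcal S(\mathcal H,t)\le|\mathcal H|$. If $\mathrm{Ldim}(\mathcal H)\le d$, then $\mathcal S(\mathcal H,t)\le\binom t{\le d}$.
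- (b) For $t\ge1$, $\mathcal S(\mathcal H,t)=\max_x\sum_{y=\pm1}\mathcal S(\mathcal H[(x,y)],t-1)$.
- (c) $\mathrm{ELdim}(\mathcal H,k)\le\sup\{t:\binom t{\le k+1}\le\mathcal S(\mathcal H,t)\}$.

We also use the estimates $(t/a)^a\le\binom t{\le a}\le(et/a)^a$ for $t\ge a\ge1$.

## 3 The Counting Bound

### 3.1 Background: Experts and Aggregation

An *expert* is a rule that outputs a label in each round as a function of the instances seen so far, including the current one. The next lemma is a variant of the construction in [BPS09].

**Lemma 1.** *For every $\mathcal H$ and $t$ there are $\mathcal S(\mathcal H,t)$ experts such that, for all $h\in\mathcal H$ and all $x_1,\dots,x_t$, one of them outputs $h(x_1),\dots,h(x_t)$.*

This gives the counting bound for any rule $\Gamma$. The case of products is from [ZC16], and the extension to other rules follows [GGKM21].

**Proposition 1** (Counting Bound). *Let $\mathcal G=\Gamma(\mathcal H_1,\dots,\mathcal H_r)$. Then $\mathcal S(\mathcal G,t)\le\prod_i\mathcal S(\mathcal H_i,t)$. Consequently:*

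- *(a) If $|\mathcal H_i|\le N$ for all $i$, then $\mathrm{ELdim}(\mathcal G,k)\le(k+1)N^{r/(k+1)}$.*
- *(b) If $\mathrm{Ldim}(\mathcal H_i)\le d$ for all $i$, where $d\ge1$, and $k\ge dr$, then*
$$\mathrm{ELdim}(\mathcal G,k)\le(k+1)\left(\frac{e(k+1)}d\right)^{\frac{dr}{k+1-dr}}.$$

The condition $k\ge dr$ is necessary. The product of $r$ copies of $\mathcal C^d$ is $\mathcal C^{dr}$, and on an infinite domain $\mathrm{ELdim}(\mathcal C^{dr},k)=\infty$ for $k<dr$ [ZC16, Theorem 6].

### 3.2 Case Study: Majority Votes

Our first lower bound shows that the exponent in part (b) cannot be improved for general rules.

**Theorem 1.** *Fix $d\ge1$. For each odd $r=2u-1\ge3$ there are $r$ classes of Littlestone's dimension at most $d$ whose majority $\mathcal G_r$ satisfies:*

- *(a) $\mathrm{ELdim}(\mathcal G_r,dr)\ge(u!)^d$.*
- *(b) For every fixed $\kappa>d$, $\mathrm{ELdim}(\mathcal G_r,\lfloor\kappa r\rfloor)\ge r^{\kappa/(\kappa-d)-o(1)}$ as $r\to\infty$.*

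Each component of the target holds $d$ integers. The adversary first charges one mistake for revealing each integer, while concealing which component holds it. It then uses this uncertainty to force abstentions. The proofs for this section are in Appendix A.

## 4 Products

### 4.1 Lower Bounds

#### 4.1.1 Lower Bounds for Finite Classes

A direct sum gives a lower bound whose exponent depends only on $\lfloor k/r\rfloor$.

**Theorem 2.** *Let $r\ge1$, $k\ge0$, $j=\lfloor k/r\rfloor+1$ and $N\ge2^j$. There are classes of size at most $N$ with*
$$\mathrm{ELdim}(\mathcal H_1\cdots\mathcal H_r,k)\ \ge\ \bigl(r-\lfloor k/j\rfloor\bigr)\,\frac{j}{2e}\,N^{1/j}\ \ge\ \frac j{2e}N^{1/j}.$$

#### 4.1.2 Lower Bounds for Classes of Bounded Littlestone's Dimension

A direct sum of classes of dimension $d$ can be learned with $dr$ mistakes and no abstentions. Here the factors must therefore overlap.

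**Theorem 3.** *Fix $d\ge1$ and $\kappa\ge d$. Let $j=\lfloor\kappa\rfloor+1$ and $k=\lfloor\kappa r\rfloor$. For all large $r$ there are $r$ classes of Littlestone's dimension at most $d$, on a domain of*
$$t=\Omega\bigl((r/\log r)^{j/(j-d)}\bigr)$$
*points, whose product contains $\mathcal C^{k+1}$. In particular, $\mathrm{ELdim}(\mathcal H_1\cdots\mathcal H_r,k)\ge t$.*

The factors come from random systems of linear equations in $d$ unknowns. Each can be learned with $d$ mistakes on its own, yet inside the product it can account for $j>d$ labels.

### 4.2 Upper Bounds

We now show that the exponents in Theorems 2 and 3 are optimal. Identify the labels $+1,-1$ with $0,1\in\mathbb F_2$, so that products become sums.

**The Parity Game.** There is a finite set $U$ of variables, each with a nonnegative integer *debt* $\delta(v)$. A *target* is a set $w\subseteq U$ of at most $r$ variables with total debt at most $k$. Instances are vectors $x\in\mathbb F_2^U$, labeled by $\langle x,\mathbf 1_w\rangle$.

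**Atoms and Covers.** Fix a real $\tau\ge1$. An *atom* is an object that carries a vector in $\mathbb F_2^U$ and a nonnegative integer debt. For a set $T$ of atoms, let $\mathrm{vec}(T)$ be the sum of their vectors and $\delta(T)$ the sum of their debts. The *weight* of $T$ is $p(T)=\tau^{-\delta(T)}$.

A family $G$ of sets *covers* a family $F$ if every member of $F$ contains a member of $G$. Define
$$\mathrm{cost}(F)=\min\Bigl\{\sum_{T\in G}p(T):G\text{ covers }F\Bigr\}.$$

The learner represents each consistent target as a sum of atoms. After a mistake, it merges atoms so that every surviving target loses one unit of debt.

**Algorithm 1** (Merge).

1. For each $v\in U$, create an atom with vector $\mathbf 1_{\{v\}}$ and debt $\delta(v)$. Let $V$ be the set of all targets. For $w\in V$, let $R(w)$ be the set of atoms of its variables.
2. In each round:
   - (a) Receive $x$. For $y\in\mathbb F_2$, let $F_y=\{R(w):w\in V,\ \langle x,\mathbf 1_w\rangle=y\}$.
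   - (b) If $\mathrm{cost}(F_y)<1$ for some $y$, choose such a $y$ and predict the other label. Otherwise abstain.
   - (c) Receive the label $y$, and delete the inconsistent targets from $V$.
   - (d) If the prediction was a mistake, take a cover $G$ of $F_y$ with total weight below 1. For each $T\in G$, create a new atom $a_T$ with vector $\mathrm{vec}(T)$ and debt $\delta(T)-1$. For each $w\in V$, choose $T\in G$ with $T\subseteq R(w)$, and set $R(w)\gets(R(w)\setminus T)\cup\{a_T\}$.

The analysis rests on the Kahn–Kalai theorem [PP24] with nonuniform probabilities, as in [PV23]. Appendix B reproduces their argument with the constants we use.

**Lemma 2** ([PP24, PV23]). *Let $Y$ be a finite set of atoms, and let $F$ be a family of subsets of $Y$ of size at most $r$ with $\mathrm{cost}(F)\ge1$. Let $X$ be the union of $\lfloor\log r\rfloor+1$ independent random sets, each containing every $a\in Y$ independently with probability $\min(1,16p(\{a\}))$. Then $X$ contains a member of $F$ with probability at least $7/8$.*

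**Lemma 3** (Performance of Merge). *In the parity game, Algorithm 1 makes at most $k$ mistakes, and its number of abstentions is at most*
$$22\log(2r)\Bigl(k\tau+\sum_{v\in U}\tau^{-\delta(v)}\Bigr).$$

Running the algorithm on the experts of Lemma 1 gives the main upper bound. In contrast to Proposition 1, the coefficients of the factors are never multiplied together.

**Theorem 4.** *Let $k_1,\dots,k_r$ be nonnegative integers with sum $k$, and let $\tau\ge1$. Suppose that $\mathrm{ELdim}(\mathcal H_1\cdots\mathcal H_r,k)\ge t$, and that $\mathcal S(\mathcal H_i,t)\le\tau^{k_i+1}$ for all $i$. Then*
$$t\le23\,(k+r)\,\tau\log(2r).$$

**Corollary 1.** *Let $\mathcal G=\mathcal H_1\cdots\mathcal H_r$ and $j=\lfloor k/r\rfloor+1$.*

- *(a) If $|\mathcal H_i|\le N$ for all $i$, then $\mathrm{ELdim}(\mathcal G,k)\le23\,jr\log(2r)\,N^{1/j}$.*
- *(b) If $\mathrm{Ldim}(\mathcal H_i)\le d$ for all $i$, where $d\ge1$, and $k\ge dr$, then*
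$$\mathrm{ELdim}(\mathcal G,k)\le d\left(\frac{63\,jr\log(2r)}{d}\right)^{j/(j-d)}.$$

Part (a) matches Theorem 2 up to a factor that depends only on $r$. Part (b) matches Theorem 3 up to a power of $\log r$. We do not know the exact logarithmic factors, and we make no claim of computational efficiency.

### 4.3 Case Study: Sparse Parities

Let $\mathrm{PAR}_{n,r}$ be the class of products of at most $r$ coordinates of $x\in\{\pm1\}^n$.

**Corollary 2.** *For fixed $r$ and $k$, $\mathrm{ELdim}(\mathrm{PAR}_{n,r},k)=\Theta(n^{1/\lceil(k+1)/r\rceil})$.*

At $k=r$ the answer is $\Theta(\sqrt n)$, whereas the bounds of [SZB10, ZC16] give $O(n^{r/(r+1)})$.

## 5 Non-Realizable Case

A sequence has *$l$-bias* with respect to $\mathcal G$ if it is realizable by $\mathcal G^l=\mathcal G\cdot\mathcal C^l$. For a product $\mathcal G$ of $r$ classes of size $N$, Lemma 5 of [ZC16] gives $\mathrm{ELdim}(\mathcal G^l,k)\le e(k+1)N^{r/(k+1-l)}$. The optimal exponent is again a step function.

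**Corollary 3.** *Fix $r\ge1$ and $k\ge l\ge0$. The maximum of $\mathrm{ELdim}(\mathcal G^l,k)$ over all products $\mathcal G$ of $r$ classes of size at most $N$ is $\Theta(N^{1/\lceil(k+1-l)/r\rceil})$.*

## 6 Related Work

The case $k=0$ is the KWIK model [LLWS11]. Mistake budgets were introduced in [SZB10], and [DZ13] studies efficient trade-offs for disjunctions. The closest work is [ZC16], which shows that Fact 2(c) is exact for thresholds and for unions of singletons. Its lower bounds for products identify budgets at which infinitely many abstentions are needed. Ours concern budgets at which the number is finite.

Without abstentions, aggregation was studied in [ABMS20] and [GGKM21]. The latter proves $\mathrm{Ldim}\le O(dr\log r)$ for every rule $\Gamma$. Our results for bounded dimension concern budgets linear in $r$, where the choice of rule turns out to matter greatly. The construction in Theorem 3 is related in spirit to the random construction of [EA07] for the VC dimension of $r$-fold unions.

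Later work on abstention assigns it a fixed price [NZ20], or charges for it only on the stochastic rounds of a partly adversarial stream [GHMS23, BEGNY26]. Those guarantees do not determine $\mathrm{ELdim}$. For sparse parities, [BGM10] trades mistakes against running time.

The proof of Lemma 3 samples coordinates and then counts dimensions. This idea is familiar from lower bounds for locally decodable codes [KT00].

## Appendix A: Proofs from Section 3

**Proof of Lemma 1.** We use induction on $t$. The cases $t=0$ and $\mathcal H=\emptyset$ are immediate. On seeing $x_1$, assign $\mathcal S(\mathcal H[(x_1,y)],t-1)$ experts to each label $y$. There are enough experts by Fact 2(b). Those assigned to $y$ output $y$, and then act as the experts for $\mathcal H[(x_1,y)]$ with horizon $t-1$. Any others act arbitrarily. ∎

**Proof of Proposition 1.** Apply $\Gamma$ to each $r$-tuple of experts from Lemma 1. In a tree of depth $t$, each resulting expert agrees with exactly one path, and every $\mathcal G$-realizable path agrees with one of these experts. This proves the first claim.

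Parts (a) and (b) follow from Fact 2. For $t\ge k+1$, the condition in Fact 2(c) implies that $(t/(k+1))^{k+1}$ is at most $N^r$ or $(et/d)^{dr}$, respectively. Solving for $t$ gives the two bounds. ∎

**Proof of Theorem 1.**

*The classes.* An instance is a tuple $x=(T_1,\dots,T_r)$ of finite subsets of $\mathbb N$. The class $\mathcal H_i$ has one hypothesis for each $S_i\subseteq\mathbb N$ with $|S_i|\le d$, which outputs $-1$ exactly when $T_i\subseteq S_i$.

To learn $\mathcal H_i$, keep the union of the sets $T_i$ labeled $-1$ so far, and predict $-1$ exactly on its subsets. Each mistake reveals a new element of $S_i$, so $\mathrm{Ldim}(\mathcal H_i)\le d$.

*Available questions.* Taking $T_i=\emptyset$ fixes vote $i$ to $-1$, and taking $|T_i|=d+1$ fixes it to $+1$. Let $I\subseteq[r]$ with $|I|\le u$, and let $1\le\theta\le u$. At least $u-1$ indices lie outside $I$. Fix $u-\theta$ of their votes to $-1$ and the rest to $+1$. The majority is then $-1$ exactly when
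$$\text{at least }\theta\text{ of the conditions }T_i\subseteq S_i\ \ (i\in I)\text{ hold.}\tag{1}$$

*Loading a group.* Let $J\subseteq[r]$ with $1\le|J|\le u$. To *load* $J$, repeatedly take a new integer $a$ and use (1) to ask whether $a\in\bigcup_{i\in J}S_i$. Give contrary labels, and stop once $d|J|$ integers have been labeled $-1$. Call these integers the *values* of $J$.

Every prefix of this process is realizable. If it continues for as many rounds as the claimed bound, we are done by Fact 1. Otherwise it costs at least $d|J|$ mistakes. Afterwards, every assignment of the values to *owners* in $J$, with $d$ values per owner, is consistent with the labels. Disjoint groups can be loaded independently.

*(a)* Load $\{1,\dots,u\}$ and $\{u+1,\dots,r\}$. This exhausts the budget $dr$. The first group has $M=(ud)!/(d!)^u\ge(u!)^d$ consistent assignments, and (1) with $\theta=u$ tests for any single one of them.

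Test $M-1$ assignments in turn, with contrary labels. A label $-1$ would be realizable and would exceed the budget, so all these labels are $+1$. The untested assignment realizes the sequence, which has at least $M$ rounds.

*(b)* Fix integers $c\ge2$ and $s\ge1$ with $s/c>(\kappa-d)/d$. Choose $\varepsilon\in(0,1/2)$ with
$$\frac{\kappa-d}{s}<\frac{(1-2\varepsilon)d}{c}.\tag{2}$$
For large $r$, let $n=\lfloor r/c\rfloor$ and $b=\lfloor(\varepsilon n)^{1/s}\rfloor$. Load $c$ disjoint groups of size $n$. This costs at least $cdn\ge dr-cd$ mistakes.

Next play $\lfloor(1-\varepsilon)dn\rfloor$ *stages*. A stage takes one unassigned value $a_m$ from each group $m\in[c]$ and determines its owner. When the stage begins, at most $(1-\varepsilon)n$ members of each group already own $d$ values. We can therefore choose $b^s$ candidates with spare capacity in each group, and name them by the strings in $[b]^s$.

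The stage has $s$ *levels*, each of which fixes one more digit of all $c$ owners' names. In a level, go through the vectors $z\in[b]^c$ and ask, with contrary labels:

> Is it true for every $m$ that the name of the owner of $a_m$ begins with its already fixed digits, followed by $z_m$?

This is an instance of (1). Take $\theta=c$, let $I$ consist of the candidates with the required prefixes, and put $T_i=\{a_m\}$ for those in group $m$. Then $|I|\le c\varepsilon n\le u$. Since each value has one owner, $c$ conditions hold exactly when all $c$ owners lie in $I$.

If a label is $-1$, fix that $z$ and end the level. If $b^c-1$ labels are $+1$, fix the remaining $z$ and end the level. In either case the fixed digits agree with all answers given in the level. At any time, the unassigned values can fill the remaining capacity, so the sequence is realizable.

Each stage either contains $s$ mistakes or lasts at least $b^c-1$ rounds. By (2), for large $r$ the number of stages of the first kind is at most
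$$\frac{(\kappa-d)r+cd}{s}\le(1-2\varepsilon)dn.$$
Hence there are at least $(\varepsilon dn-1)(b^c-1)=\Omega(r^{1+c/s})$ rounds, all nontrivial. The ratio $c/s$ can be taken arbitrarily close to $d/(\kappa-d)$, which proves (b). ∎

## Appendix B: Proofs from Section 4

**Proof of Theorem 2.** Let $m$ be the largest integer with $\binom m{\le j}\le N$. Then $m\ge j$ and $N<(e(m+1)/j)^j$, so $m\ge jN^{1/j}/(2e)$. Take disjoint sets $X_1,\dots,X_r$ of size $m$, and let $\mathcal H_i=\{\chi_B:B\subseteq X_i,\ |B|\le j\}$.

For each $i$, show the points of $X_i$ with contrary labels, until $j$ of them are labeled $-1$ or $X_i$ is exhausted. The product realizes this sequence. At most $\lfloor k/j\rfloor$ of the sets receive $j$ labels $-1$, and each of the others contributes $m$ rounds. Finally, $k<jr$ gives $r-\lfloor k/j\rfloor\ge1$. ∎

**Proof of Theorem 3.** Put
$$\varepsilon=1-\kappa/j>0,\qquad\rho=2^{-6/\varepsilon},\qquad a=\Bigl\lfloor\frac r{j\log r}\Bigr\rfloor.$$
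Let $t$ be the largest power of two with $t^{j-d}\le\frac\rho8\binom aj$. Then $t=\Theta((r/\log r)^{j/(j-d)})$. For large $r$ we have $j\le a\le t\le r^j$, $a\le\varepsilon r/2$ and $1/t\le\rho/2$. The domain is $[t]$.

*A random class.* For each $x\in[t]$, independently choose a uniform pair $(u_x,c_x)\in\mathbb F_t^d\times\mathbb F_t$. For $w\in\mathbb F_t^d$, let $B_w=\{x:\langle u_x,w\rangle=c_x\}$. If some pair is $(0,0)$, let $\mathcal H=\{\chi_\emptyset\}$. This has probability at most $1/t$. Otherwise let
$$\mathcal H=\{\chi_\emptyset\}\cup\{\chi_{B_w}:w\in\mathbb F_t^d\}.$$

We claim that $\mathrm{Ldim}(\mathcal H)\le d$. Only the second case needs an argument. Maintain the solution set $L$ of the equations of the points labeled $-1$ so far. Predict $-1$ exactly when the current equation holds throughout $L$. If the target is $\chi_\emptyset$, there are no mistakes, since no equation holds on all of $\mathbb F_t^d$. If the target is $\chi_{B_w}$, then $w\in L$ at all times, and each mistake lowers the dimension of $L$.

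*Blocks inside a fixed set.* Say that $\mathcal H$ *fails* on a set $A$ of size $a$ if it contains no $\chi_B$ with $B\subseteq A$ and $|B|=j$. Let $Z$ count the vectors $w$ for which $B_w$ is a $j$-subset of $A$. Then
$$\mathbb EZ=t^d\binom aj t^{-j}(1-1/t)^{t-j}\ge\frac14\binom ajt^{d-j}\ge\frac2\rho.$$
For $w\ne w'$, the vectors $(w,-1)$ and $(w',-1)$ are linearly independent, so the random sets $B_w$ and $B_{w'}$ are independent. Thus $\mathrm{Var}\,Z\le\mathbb EZ$, and Chebyshev's inequality gives $\Pr[Z=0]\le\rho/2$. The class therefore fails on $A$ with probability at most $\rho$.

*The factors.* Take $r-a$ independent random classes and $a$ copies of $\mathcal C^1$. For a fixed $A$, the probability that at least $\varepsilon r/2$ of the random classes fail is at most $2^r\rho^{\varepsilon r/2}=4^{-r}$. There are at most $t^a\le2^r$ sets $A$. We may thus fix an outcome in which fewer than $\varepsilon r/2$ random classes fail on each $A$.

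*Representing small sets.* Let $B\subseteq[t]$ have size at most $k+1$. While more than $a$ points of $B$ remain, remove a block of $j$ remaining points whose function $\chi$ lies in an unused random class.

Such a block always exists. At most $k/j\le(1-\varepsilon)r$ classes have been used, so at least $\varepsilon r-a\ge\varepsilon r/2$ random classes are unused. Given any $a$ of the remaining points, one of these classes does not fail on them.

Represent the last points, of which there are at most $a$, by the copies of $\mathcal C^1$. Take $\chi_\emptyset$ from every unused class. The pieces are disjoint, so their product is $\chi_B$.

*The adversary.* Show all $t$ points with contrary labels. A prefix with $k+1$ labels $-1$ would be realizable and would contain $k+1$ mistakes. No such prefix occurs, so the whole sequence is realizable. ∎

**Proof of Lemma 2.** This is the minimum fragment argument of [PP24, PV23]. Let $\lambda=\lfloor\log r\rfloor+1$, and write $X=W_1\cup\dots\cup W_\lambda$. Put $r_i=\lfloor r/2^i\rfloor$, so that $r_0>\dots>r_{\lambda-1}\ge1$ and $r_\lambda=0$. Starting from $F_0=F$, we construct families $F_i$ whose members have size at most $r_i$.

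For $f\in F_{i-1}$, choose $f'\in F_{i-1}$ with $f'\subseteq f\cup W_i$ that minimizes $|f'\setminus W_i|$, breaking ties by a fixed rule. Call $f'\setminus W_i$ the *fragment* of $f$. It is a subset of $f$. Let $G_i$ be the family of fragments of size greater than $r_{i-1}/2$, and let $F_i$ be the family of the other fragments. By induction:

1. $G_1\cup\dots\cup G_i\cup F_i$ covers $F$.
2. For each $f\in F_i$, the set $f\cup W_1\cup\dots\cup W_i$ contains a member of $F$.

Condition on $F_{i-1}$. Consider a value $W$ of $W_i$ that has positive probability, and a fragment $T\in G_i$ arising from it. Put $Z=W\cup T$. Each $a\in T$ lies outside $W$, so its inclusion probability is below 1 and equals $16p(\{a\})$. Hence
$$\Pr[W_i=W]\,p(T)\le16^{-|T|}\Pr[W_i=Z].$$

Every such $Z$ contains a member of $F_{i-1}$. Fix one, $f_Z$, depending only on $Z$. If $T$ is the fragment of $f$, then $f_Z\subseteq f\cup W$ and $f_Z\setminus W\subseteq T$. Minimality forces $f_Z\setminus W=T$, so $T\subseteq f_Z$.

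Given $Z$, there are therefore at most $2^{r_{i-1}-1}$ choices of $T$. Each determines $W=Z\setminus T$ and has size at least $(r_{i-1}+1)/2$. Summing over $Z$ gives
$$\mathbb E\sum_{T\in G_i}p(T)\le2^{r_{i-1}-1}\,4^{-r_{i-1}-1}=2^{-r_{i-1}}/8.$$
The expected total weight of $\bigcup_iG_i$ is thus at most $1/8$.

Suppose that $X$ contains no member of $F$. Since $F_\lambda\subseteq\{\emptyset\}$, property 2 shows that $F_\lambda$ is empty. By property 1, $\bigcup_iG_i$ then covers $F$, and so has total weight at least 1. By Markov's inequality, this has probability at most $1/8$. ∎

**Proof of Lemma 3.**

*Mistakes.* In step (d), each $T\in G$ has $\tau^{-\delta(T)}<1$. Debts are integers, so $\delta(T)\ge1$. Hence $T$ is nonempty and $a_T$ has nonnegative debt. By induction, after $i$ mistakes every $w\in V$ satisfies
$$\mathrm{vec}(R(w))=\mathbf 1_w,\qquad|R(w)|\le r,\qquad0\le\delta(R(w))\le k-i.$$
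The true target stays in $V$, so $i\le k$.

*Abstentions.* Fix a finite realizable sequence, and let $Y$ be the set of all atoms created while processing it. The debt of an atom never changes. Since $p(\{a_T\})=\tau p(T)$, each mistake creates atoms of total weight less than $\tau$. Therefore
$$\sum_{a\in Y}p(\{a\})\le Q:=k\tau+\sum_{v\in U}\tau^{-\delta(v)}.$$
For the analysis only, draw a single set $X\subseteq Y$ as in Lemma 2. Then $\mathbb E|X|\le16Q\log(2r)$.

Call an abstention round *good* if $X$ contains a member of each of that round's families $F_0$ and $F_1$. Both families have cost at least 1, and atoms created later cannot help to cover them. By Lemma 2, each abstention round is good with probability at least $3/4$.

In a good round $s$, choose targets $w,w'\in V$ with different labels on $x_s$ whose current representations lie in $X$. Put $z_s=\mathbf 1_w+\mathbf 1_{w'}$. This vector lies in the span of the vectors of the atoms in $X$. Both targets agree with all earlier labels, so
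$$\langle x_s,z_s\rangle=1,\qquad\langle x_{s'},z_s\rangle=0\quad\text{for all }s'<s.$$
The vectors $z_s$ of the good rounds are thus linearly independent, and there are at most $|X|$ good rounds. If $A$ is the number of abstentions, taking expectations gives $\frac34A\le16Q\log(2r)$. ∎

**Proof of Theorem 4.** Create one variable of debt $k_i$ for each of the $\mathcal S(\mathcal H_i,t)$ experts that Lemma 1 gives for $\mathcal H_i$. Then $\sum_v\tau^{-\delta(v)}\le r\tau$. In each of the first $t$ rounds, feed the vector of the experts' outputs to Algorithm 1. Abstain in all later rounds.

On a realizable sequence, the first $t$ labels are the sum of the outputs of $r$ fixed experts, one from each class. Their total debt is $k$. By Lemma 3, we have a $k$-mistake learner with at most $k+22(k+r)\tau\log(2r)$ nontrivial rounds among the first $t$. By Fact 1, all $t$ rounds can be made nontrivial. ∎

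**Proof of Corollary 1.** By monotonicity we may lower the budget to $(j-1)r$. We then apply Theorem 4 with all $k_i=j-1$.

For (a), take $\tau=N^{1/j}$.

For (b), suppose that the dimension is at least $t$, where $t\ge d$. Take $\tau=(et/d)^{d/j}$. Then $t\le23e\,jr\log(2r)\,(t/d)^{d/j}$. Since $j>d$ and $23e<63$, this rearranges to the claim. ∎

**Proof of Corollary 2.** Note that $\lceil(k+1)/r\rceil=\lfloor k/r\rfloor+1$. The class $\mathrm{PAR}_{n,r}$ is the product of $r$ copies of $\{1,x_1,\dots,x_n\}$, so Corollary 1(a) gives the upper bound.

For the lower bound, take the classes of Theorem 2 with $N=\lfloor n/r\rfloor$. Map each instance to the vector of values of all their hypotheses, padded to length $n$. Every member of the product becomes a member of $\mathrm{PAR}_{n,r}$. ∎

## Appendix C: Proofs from Section 5

**Proof of Corollary 3.** Let $j=\lceil(k+1-l)/r\rceil$. The class $\mathcal C^l$ is the product of $l$ copies of $\mathcal C^1$, and $\mathcal S(\mathcal C^1,t)\le t+1$.

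For the upper bound, suppose that $\mathrm{ELdim}(\mathcal G^l,k)\ge t\ge1$. Apply Theorem 4 to the $r+l$ factors, with $k_i=j-1$ for the factors of $\mathcal G$ and $k_i=1$ for the copies of $\mathcal C^1$. These budgets sum to at most $k$. Take $\tau=\max(N^{1/j},\sqrt{t+1})$. With $K=23(jr+2l)\log(2r+2l)$, we obtain $t\le K\tau$. Hence $t\le\max(KN^{1/j},2K^2)$.

For the lower bound, take the classes of Theorem 2 for budget $k-l$. Add infinitely many points on which every hypothesis is $+1$. Show the new points with contrary labels until $l$ of them are labeled $-1$. If this reaches $N^{1/j}$ rounds, we are done. Otherwise at most $k-l$ mistakes remain, and the adversary of Theorem 2 forces $\Omega(N^{1/j})$ further nontrivial rounds. The whole sequence has $l$-bias. ∎
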